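# A Short Proof for the Buyback Problem with Discrete Concave Valuation Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the buyback problem, an online algorithm may cancel elements it has accepted, paying a cost $c$ for each. Suppose that the constraint is a matroid, the valuation is M$^\natural$-concave, and every feasible set is worth at least a known amount $\ell>0$ per element. A theorem of Fukuda, Shioura, and Tokuyama states that the competitive ratio $1+(c+\sqrt{c^2+4\ell c})/(2\ell)$ is then achievable. We prove this theorem by one application of the exchange axiom and two short inductions. Our algorithm is the greedy algorithm run with an inflated cancellation cost, and the valuation need not be monotone. The proof also avoids a step of the original analysis that can fail under a general matroid constraint.

*Keywords:* buyback problem, M$^\natural$-concave function, gross substitutes valuation, online algorithm, matroid

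## 1. Introduction

The buyback problem is an online selection problem in which an acceptance can be revoked for a fee. Fukuda, Shioura, and Tokuyama [6] extended its study from linear valuations to discrete concave ones. The purpose of this paper is to give a short, self-contained proof of their main theorem.

### 1.1. Model of the Problem

Think of an employer who interviews candidates one at a time and must pay compensation for every job offer that is later withdrawn. The candidates form a finite set $N=\{i_1,\dots,i_n\}$ and appear in this order. A family $\mathcal F\subseteq 2^N$ containing $\emptyset$ specifies the feasible teams, and a valuation $v:\mathcal F\to\mathbb R$ gives their values. Both are available through oracles.

An online algorithm starts from $B_0=\emptyset$. When $i_k$ appears, it chooses a feasible set $B_k\subseteq B_{k-1}\cup\{i_k\}$. Each element of $B_{k-1}\setminus B_k$ is *canceled* at a cost $c>0$. If $t$ elements are canceled in total, the *payoff* is $v(B_n)-ct$. The algorithm has *competitive ratio* $r$ if, on every instance,

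$$v(B^*)\le r\,(v(B_n)-ct),$$

where $B^*$ maximizes $v$ over $\mathcal F$.

As in [6], we assume that

$$v(\emptyset)=0,\qquad v(X)\ge \ell|X|\quad(\forall X\in\mathcal F) \tag{1.1}$$

for a number $\ell>0$ given to the algorithm in advance. Put

$$r^*(\ell,c)=1+\frac{c+\sqrt{c^2+4\ell c}}{2\ell}.$$

Kawase, Han, and Makino [7] obtained this ratio for linear valuations on matroids. They also showed that no deterministic algorithm does better, even when $v$ is linear and only one element can be held.

### 1.2. Our Result

We prove the following theorem. The definition of M$^\natural$-concavity is recalled in Section 2.

**Theorem 1.1** (cf. [6, Th. 1.3])**.** *Let $\mathcal F$ be the family of independent sets of a matroid, and let $v:\mathcal F\to\mathbb R$ be an M$^\natural$-concave function satisfying (1.1) for a known $\ell>0$. Then there is a deterministic online algorithm with competitive ratio $r^*(\ell,c)$.*

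This is the theorem of [6] without its standing assumption that $v$ is nondecreasing. The ratio is tight by the lower bound of [7]. The other theorem of [6] follows as a special case.

**Corollary 1.2** (cf. [6, Th. 1.2])**.** *The same ratio is achievable if $v$ is a gross substitutes valuation on $2^N$, $\mathcal F=\{X\subseteq N\mid |X|\le m\}$, and (1.1) holds for a known $\ell>0$.*

The analysis in [6] bounds the optimal value through a maximum-weight perfect matching in an exchangeability graph. It tracks the values of all single exchanges through three kinds of iterations, and then solves a recurrence for a sequence of thresholds. Our proof needs none of these steps. We act greedily as if a cancellation cost a fixed amount $\delta>c$, and let $P$ be the payoff computed with this fictitious cost. If $m$ is the rank of the matroid, a single exchange inequality yields both

$$v(B^*)\le P+\delta(m+t)\qquad\text{and}\qquad P\ge \ell m.$$

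The true payoff is $P+(\delta-c)t$, so the theorem follows from the choice of $\delta$.

The change of algorithm also matters for correctness. The count of cancellations in [6] relies on $v(B_k)-\ell|B_k|$ being nondecreasing in $k$, which the hypotheses do not guarantee. Appendix A gives instances on which the algorithm of [6] has unbounded ratio. The theorem itself stands, as our proof shows.

### 1.3. Related Work

The closest work is [6], which builds on [7]; we know of no other proof of its main theorem. Our number $\delta$ is the spacing of the thresholds that result from the recurrence in [6]. There, an exchange is made when it reaches the next threshold. Here, it must gain at least $\delta$ over the current value.

Exchanging only for a sufficiently large improvement is a familiar rule. Babaioff, Hartline, and Kleinberg [1] and Constantin, Feldman, Muthukrishnan, and Pál [3] use a multiplicative version for linear valuations with proportional cancellation costs. Buchbinder, Feldman, and Schwartz [2] apply a threshold to the gain of the best exchange for submodular valuations with free cancellation.

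The analysis in [3] shows that the final set is optimal for suitably modified weights, and our inequality (4.3) is an additive counterpart of that idea. Applying the exchange axiom to the current set and a competing set is the standard way to verify greedy algorithms for valuated matroids and M$^\natural$-concave functions [4, 8]. It is also used for zero cancellation cost in [6, Appendix B].

## 2. M$^\natural$-concavity and Gross Substitutes

We write $X+i$ for $X\cup\{i\}$ and $X-i$ for $X\setminus\{i\}$, and we set $v(X)=-\infty$ for $X\notin\mathcal F$. The function $v$ is *M$^\natural$-concave* [10] if it satisfies the following axiom.

**(M$^\natural$-EXC)** For all $X,Y\in\mathcal F$ and $i\in X\setminus Y$, at least one of the following holds:

$$v(X)+v(Y)\le v(X-i)+v(Y+i), \tag{2.1}$$

$$v(X)+v(Y)\le v(X-i+j)+v(Y+i-j)\quad\text{for some } j\in Y\setminus X. \tag{2.2}$$

About the matroid we use only its defining properties: subsets of feasible sets are feasible, and all maximal feasible sets have the same size $m$.

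The next two known facts are needed only to deduce Corollary 1.2 from Theorem 1.1.

**Proposition 2.1.** *Let $v:2^N\to\mathbb R$.*

(i) ([5]) *$v$ is a gross substitutes valuation if and only if it is M$^\natural$-concave.*

(ii) (see [9, Th. 2.2]) *If $v$ is M$^\natural$-concave, then (2.2) holds whenever $|X|\le|Y|$ and $i\in X\setminus Y$.*

It follows that the restriction of a gross substitutes valuation to sets of size at most $m$ is M$^\natural$-concave. Indeed, if $|Y|<|X|\le m$, all sets in (2.1) and (2.2) have size at most $m$. If $|X|\le|Y|\le m$, then (ii) gives an exchange that preserves both sizes. Hence Theorem 1.1 implies Corollary 1.2.

## 3. The Online Algorithm

Let $\delta=(c+\sqrt{c^2+4\ell c})/2$ and $r=r^*(\ell,c)$. Since $\delta^2=c(\ell+\delta)$, we have

$$r=1+\frac{\delta}{\ell},\qquad r(\delta-c)=\delta. \tag{3.1}$$

**Algorithm $\delta$-Greedy**

**Step 0:** Let $B_0=\emptyset$.

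**Step 1:** When $i_k$ appears, let $B_k$ be a candidate of highest score in the following table, with ties broken by any fixed rule.

| Action | Candidate | Score |
|---|---|---|
| reject $i_k$ | $B_{k-1}$ | $v(B_{k-1})$ |
| accept $i_k$ | $B_{k-1}+i_k$ | $v(B_{k-1}+i_k)$ |
| accept $i_k$ and cancel $j\in B_{k-1}$ | $B_{k-1}+i_k-j$ | $v(B_{k-1}+i_k-j)-\delta$ |

**Step 2:** After the last arrival, return $B_n$. $\square$

Infeasible candidates have score $-\infty$, so every $B_k$ is feasible. Neither $n$ nor $m$ has to be known.

Define the *gain* $g_k\ge0$ as the highest score in iteration $k$ minus $v(B_{k-1})$. Put $P_k=g_1+\dots+g_k$, with $P_0=0$, and $P=P_n$. The difference $v(B_k)-v(B_{k-1})$ equals $g_k+\delta$ if an element is canceled in iteration $k$, and $g_k$ otherwise. Thus $v(B_n)=P+\delta t$, and the payoff is

$$v(B_n)-ct=P+(\delta-c)t. \tag{3.2}$$

## 4. Analysis of the Algorithm

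### 4.1. Bounding the Optimal Value and the Total Gain

We need two estimates, both proved in Section 4.3.

**Lemma 4.1.** $v(B^*)\le P+\delta(m+t)$.

**Lemma 4.2.** $P\ge\ell m$.

### 4.2. The Competitive Ratio

Applying Lemma 4.1, Lemma 4.2, (3.1), and (3.2) in turn, we obtain

$$v(B^*)\le P+\delta m+\delta t\le\Bigl(1+\frac{\delta}{\ell}\Bigr)P+\delta t=r\bigl(P+(\delta-c)t\bigr)=r\,(v(B_n)-ct).$$

This proves Theorem 1.1.

### 4.3. Proofs

Write $N_k=\{i_1,\dots,i_k\}$, and let $X\in\mathcal F$ contain $i_k$. By the definition of the gain,

$$v(B_{k-1}+i_k)-v(B_{k-1})\le g_k,\qquad v(B_{k-1}+i_k-j)-v(B_{k-1})\le g_k+\delta\quad(\forall j\in B_{k-1}).$$

Hence (M$^\natural$-EXC), applied to $X$, $B_{k-1}$, and $i_k$, shows that at least one of the following holds:

$$v(X)\le v(X-i_k)+g_k, \tag{4.1}$$

$$v(X)\le v(X-i_k+j)+g_k+\delta\quad\text{for some } j\in B_{k-1}\setminus X. \tag{4.2}$$

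In whichever inequality holds, the set on the right is feasible, because $v(X)$ is finite.

#### 4.3.1. Proof of Lemma 4.1

Let $A_k=B_0\cup\dots\cup B_k$ be the set of elements accepted up to iteration $k$, including those since canceled. We show by induction on $k$ that

$$v(X)\le P_k+\delta\,|A_k\setminus X|\qquad(\forall X\in\mathcal F,\ X\subseteq N_k). \tag{4.3}$$

For $k=0$ both sides are zero. Let $k\ge1$ and put $d=|A_{k-1}\setminus X|$. Since $A_{k-1}\subseteq A_k$, it suffices to prove $v(X)\le P_k+\delta d$.

If $i_k\notin X$, this follows from the induction hypothesis and $g_k\ge0$. So let $i_k\in X$, and note that $i_k\notin A_{k-1}$.

If (4.1) holds, we apply the induction hypothesis to $X-i_k\subseteq N_{k-1}$. This set misses exactly $d$ elements of $A_{k-1}$, so

$$v(X)\le P_{k-1}+\delta d+g_k=P_k+\delta d.$$

If (4.2) holds, we apply it to $X-i_k+j\subseteq N_{k-1}$. Since $j\in A_{k-1}\setminus X$, this set misses exactly $d-1$ elements of $A_{k-1}$, so

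$$v(X)\le P_{k-1}+\delta(d-1)+g_k+\delta=P_k+\delta d.$$

This proves (4.3). The lemma follows by taking $k=n$ and $X=B^*$, because $|A_n|=|B_n|+t\le m+t$. $\square$

#### 4.3.2. Proof of Lemma 4.2

We compare the algorithm with the first-come, first-served rule. Let $G_0=\emptyset$, and let $G_k=G_{k-1}+i_k$ if this set is feasible and $G_k=G_{k-1}$ otherwise. As $\mathcal F$ is closed under taking subsets, a skipped element can never be added later. Thus $G_k$ is a maximal feasible subset of $N_k$, and in particular $|G_n|=m$.

We claim that $v(G_k)\le v(G_{k-1})+g_k$. This is clear if $G_k=G_{k-1}$. Otherwise take $X=G_k$. Every $j\in B_{k-1}\setminus X$ lies in $N_{k-1}\setminus G_{k-1}$, so $X-i_k+j=G_{k-1}+j$ is infeasible by maximality. This rules out (4.2), and (4.1) is the claim.

Summing over $k$ and using (1.1), we get $P\ge v(G_n)\ge\ell m$. $\square$

## 5. Concluding Remarks

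The proof also applies when each element $j$ has its own cancellation cost $c_j>0$, disclosed only when $j$ arrives. The case of costs that are not known in advance was left open in [6, Sec. 5]. Keep the other assumptions of Theorem 1.1, and subtract

$$\delta_j=\frac{c_j+\sqrt{c_j^2+4\ell c_j}}{2}$$

in the score for canceling $j$. Then (4.2) holds with $\delta_j$ in place of $\delta$, and the same induction gives (4.3) with $\sum_{j\in A_k\setminus X}\delta_j$ as its last term. Lemma 4.2 is unchanged.

For the analysis only, put $c=\max_j c_j$ and define $\delta$ and $r$ as before. Then $\delta_j\le\delta$ and $\delta_j=r^*(\ell,c_j)(\delta_j-c_j)\le r(\delta_j-c_j)$. If $C$ is the set of canceled elements, we get

$$v(B^*)\le P+\delta m+\sum_{j\in C}\delta_j\le r\Bigl(P+\sum_{j\in C}(\delta_j-c_j)\Bigr)=r\Bigl(v(B_n)-\sum_{j\in C}c_j\Bigr).$$

So the ratio $r^*(\ell,\max_j c_j)$ is achieved without advance knowledge of the costs.

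Throughout, $\ell$ is known to the algorithm, as it is in [6, Th. 1.3]. We make no claim about the variant with unknown $\ell$ sketched in [6, Sec. 5].

## Appendix A. An Example for the Earlier Algorithm

This appendix is not used in the proof of Theorem 1.1.

With the parameters chosen in [6, Sec. 4.2], the thresholds of algorithm M$^\natural$BP in [6, Sec. 3] are $0,\delta,2\delta,\dots$. That algorithm adds the new element whenever this is feasible. Otherwise it makes the best exchange, provided that the exchange raises $L(B)=v(B)-\ell|B|$ at least to the next threshold. An addition may lower $L$, however, and then the same threshold can be crossed repeatedly.

Let $\ell=c=1$, so that $\delta=(1+\sqrt5)/2$. Let $m\ge3$, and let the elements arrive in the order $a_1,b_1,\dots,a_m,b_m$. A set is feasible if it contains at most one element of each pair $\{a_h,b_h\}$. Define $v(\emptyset)=0$ and

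$$v(X)=\delta+|X|-\frac1m\,\bigl|X\cap\{a_1,\dots,a_m\}\bigr|\qquad(\emptyset\ne X\in\mathcal F).$$

This function is nondecreasing and satisfies (1.1).

To check (M$^\natural$-EXC), note that the linear terms cancel. It therefore suffices to find a feasible exchange that does not reduce the number of nonempty sets among $X$ and $Y$. If $Y$ contains the partner of $i$, exchange $i$ with that partner. Otherwise $Y+i$ is feasible, and moving $i$ to $Y$ works unless $X=\{i\}$ and $Y\ne\emptyset$. In that last case, exchange $i$ with any element of $Y$.

On this instance M$^\natural$BP adds each $a_h$, after which $L=\delta-1/m$. It then replaces $a_h$ by $b_h$, since this gives $L=\delta$. It makes $m$ cancellations and has payoff $\delta$, whereas the optimal value is $\delta+m$. The ratio $1+m/\delta$ exceeds $r^*(1,1)=1+\delta$ and is unbounded in $m$.

This difficulty does not arise for linear valuations, where an addition never lowers $L$. Nor does it arise under a cardinality constraint, where M$^\natural$BP makes all its additions before any cancellation.
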